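\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\EN{\mathcal{E}}
\def\d{\mathrm{d}}
\def\Pl{\underline{P}_h}
\def\Pu{\overline{P}_h}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Approximate Capacity Formula for
Diagonally-Dominant ISI Channels with One-bit Output Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganti, Thangaraj and Mondal approximated the Inter-Symbol Interference
(ISI) channel with a 1-bit output by a noiseless circular convolution
whose output must keep a fixed distance from zero. For
diagonally-dominant channels, they expressed the capacity of this model
through a Gibbs distribution. A self-contained proof of their theorem is
given that uses no convex programming. The input energy is written as a
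sum of squares, none of which grows when the output is clipped, and
Jensen's inequality then yields the formula. A separate argument shows
that, for these channels, the limit defining the capacity exists at
every power except possibly the minimum one.
\end{abstract}

\section{Introduction}
Receivers that sample at very high rates often have to use coarse
Analog-to-Digital converters, and in the extreme case they keep only the
sign of each sample. Capacity under such quantization has been studied
for the scalar Gaussian channel \cite{SDM} and for multi-antenna
channels \cite{MH}. For channels with Inter-Symbol Interference (ISI),
Ganti, Thangaraj and Mondal \cite{GTM} proposed a model in which a
threshold constraint on the output takes the place of noise. A version
with three output levels was considered in \cite{Kowshik}.

The main result of \cite{GTM}, summarized at the end of its Section III,
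gives the capacity of this model for diagonally-dominant channels. Its
central step is to show that zero-forcing is the cheapest way to produce
each sign pattern. This is done by invoking strong duality for a
quadratic program, deriving the dual, solving for the multipliers and
checking their signs. The proof is completed by a trace computation and
by quoted results on maximum entropy \cite{Jaynes} and Toeplitz
asymptotics \cite{Gray}. The same quadratic program has since been
analyzed in symbol-level precoding \cite[Lemma~1]{HKO} and for support
vector machines \cite[Lemma~1]{HMX}. These works give criteria for an
individual sign pattern, and they also proceed through multipliers. We
know of no other proof of the capacity formula.

In this note, the optimization is replaced by one observation: on a
diagonally-dominant channel, \emph{clipping the output to the threshold
never costs energy}. The energy is a sum of squares in one or two output
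samples, and the claim can be checked one square at a time. No dual
problem, multiplier or optimality condition is needed. The two quoted
results are not needed either, because Jensen's inequality and a Fourier
series suffice for the rest.

The tools are classical. The sum-of-squares form of a
diagonally-dominant matrix underlies the description of extreme rays by
Barker and Carlson \cite{BC}. That contractions reduce such sums is the
basic idea of Dirichlet forms \cite{BD}. Our use of Jensen's inequality
is the textbook maximum-entropy argument \cite[Ch.~12]{CT}. What we
contribute is the use of clipping in this problem, together with a short
and complete passage to large block lengths.

Section \ref{sec:model} fixes the model, and Section \ref{sec:capacity}
contains the whole proof. The next two sections are supplements: Section
\ref{sec:limits} treats the limits whose existence is assumed in
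\cite{GTM}, and Section \ref{sec:example} works out the two-tap channel.
Section \ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}
Fix real taps $h=(h_0,\dots,h_{L-1})$ and a threshold $\delta>0$. For a
block length $N\ge L$, let $M_h$ be the $N\times N$ circulant matrix of
convolution with $h$. As in \cite{GTM}, an input $X\in\mathbb{R}^N$
produces
\[
Y=M_hX,\qquad S_n=Q(Y_n),\quad 0\le n\le N-1,
\]
where $Q(y)=1$ for $y\ge0$ and $Q(y)=-1$ otherwise. Call a random input
\emph{admissible} at power $P$ if $\E\|X\|^2\le NP$ and
$|Y_n|\ge\delta$ for all $n$. Since $X$ determines $S$, we have
$I(X;S)=H(S)$. The approximate capacity is
\begin{equation}
\label{eq:cap}
C_\delta(P)=\lim_{N\to\infty}C_N(P),\qquad
C_N(P)=\sup_X\frac{H(S)}{N}.
\end{equation}
The supremum runs over admissible inputs, and is taken to be $0$ if
there are none. Entropies are in bits, and $\log$ is to base 2.

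When $M_h$ is invertible, put $G=(M_hM_h^T)^{-1}$. This matrix is
symmetric and circulant, with positive diagonal. The channel is
\emph{diagonally-dominant} if, for all sufficiently large $N$, the
matrix $G$ exists and
\begin{equation}
\label{eq:dd}
d_n\triangleq G_{nn}-\sum_{m\ne n}|G_{nm}|\ge0\quad\text{for all }n.
\end{equation}
The frequency response is $f(\lambda)=\sum_kh_ke^{jk\lambda}$.

\section{Approximate Capacity}
\label{sec:capacity}
The first two subsections apply to any channel with $M_h$
invertible.\footnote{They also cover singular $M_h$: let $s$ range only
over the patterns that can be produced, and replace the value $1$ in
Lemma \ref{lem:gibbs}(i) by $1/N$ times the logarithm of their number.}
Diagonal dominance enters in the third.

\subsection{Energy of a sign pattern}
For $s\in\{-1,1\}^N$, let $x_s$ be a point of least norm in the nonempty
closed set $\{x:s_n(M_hx)_n\ge\delta\text{ for all }n\}$, and put
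$\EN(s)=\|x_s\|^2$. Every admissible input then satisfies
$\|X\|^2\ge\EN(S)$. Write $\EN_{\min}$ and $\overline{\EN}$ for the
minimum and the average of $\EN(s)$, and $\mathcal{S}_m$ for the set of
minimizing patterns.

\subsection{Entropy and the Gibbs distribution}
For $\beta\ge0$, define
\[
Z_N(\beta)=\sum_s2^{-\beta\EN(s)},\qquad
q_\beta(s)=\frac{2^{-\beta\EN(s)}}{Z_N(\beta)},
\]
and let $U(\beta)$ be the mean of $\EN$ under $q_\beta$. As
$\beta\to\infty$, $q_\beta$ tends to the uniform distribution $q_\infty$
on $\mathcal{S}_m$. Put
\begin{equation}
\label{eq:Gamma}
\Gamma_N(P)=\inf_{\beta\ge0}
\Big\{\beta P+\frac1N\log Z_N(\beta)\Big\}.
\end{equation}
The expression in braces is the quantity $\beta P+\ln Z$ of \cite{GTM},
converted from nats per block to bits per symbol. The parameter called
$\beta$ there is $N\beta\ln2$ here.

\begin{lemma}
\label{lem:gibbs}
We have $C_N(P)=\max\{0,\Gamma_N(P)\}$. This value is
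\begin{enumerate}
\item[(i)] $1$, if $NP\ge\overline{\EN}$;
\item[(ii)] $\beta P+\frac1N\log Z_N(\beta)$ at the unique $\beta>0$
with $U(\beta)=NP$, if $\EN_{\min}<NP<\overline{\EN}$;
\item[(iii)] $\frac1N\log|\mathcal{S}_m|$, if $NP=\EN_{\min}$;
\item[(iv)] $0$, if $NP<\EN_{\min}$.
\end{enumerate}
In (i)--(iii), the input $X=x_B$ with $B\sim q_\beta$ is optimal, where
$\beta=0$ in (i) and $\beta=\infty$ in (iii).
\end{lemma}
\begin{proof}
Let $X$ be admissible, and let $p$ be the distribution of $S$. For every
$\beta\ge0$, the bound $\E[\EN(S)]\le NP$ and Jensen's inequality give
\begin{equation}
\label{eq:jensen}
H(S)-\beta NP\le\E\log\frac{2^{-\beta\EN(S)}}{p(S)}
\le\log Z_N(\beta).
\end{equation}
Hence $H(S)\le N\Gamma_N(P)$.

The input $x_B$ with $B\sim q_\beta$ has $S=B$ and mean energy
$U(\beta)$. It makes the ratio in \eqref{eq:jensen} equal to the
constant $Z_N(\beta)$, so both inequalities are equalities if $\beta=0$
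or $U(\beta)=NP$. The continuous function $U$ runs from $\overline{\EN}$
at $0$ to $\EN_{\min}$ at $\infty$, and
$U'=-(\ln2)\operatorname{Var}_{q_\beta}(\EN)<0$ unless $\EN$ is
constant. This settles (i) and (ii).

For the other cases, let $\beta\to\infty$ in
\[
\beta NP+\log Z_N(\beta)=\log\sum_s2^{-\beta(\EN(s)-NP)}.
\]
In (iii), the limit is $\log|\mathcal{S}_m|$, which $q_\infty$ attains.
In (iv), the limit is $-\infty$ and no input is admissible.
\end{proof}

\subsection{Diagonally-dominant channels}
We now find $\EN(s)$ by clipping.

\begin{lemma}
\label{lem:clip}
If \eqref{eq:dd} holds, then $\EN(s)=\delta^2s^TGs$, and this energy is
attained by the zero-forcing input $x_s=\delta M_h^{-1}s$.
\end{lemma}
\begin{proof}
Let $\tau_{nm}=Q(G_{nm})$. The input that produces an output $y$ has
energy $\|M_h^{-1}y\|^2=y^TGy$, and expanding the squares shows that
\begin{equation}
\label{eq:sos}
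y^TGy=\sum_nd_ny_n^2+\sum_{n<m}|G_{nm}|(y_n+\tau_{nm}y_m)^2.
\end{equation}
Suppose that $s_ny_n\ge\delta$ for all $n$, and replace $y$ by
$\delta s$. Each $y_n^2$ was at least $\delta^2$ and becomes $\delta^2$.
If $y_n$ and $\tau_{nm}y_m$ have the same sign, the square of their sum
was at least $4\delta^2$ and becomes $4\delta^2$. Otherwise, it becomes
$0$. So no term of \eqref{eq:sos} increases.
\end{proof}

To let $N$ grow, we read the entries of $G$ from a Fourier series.

\begin{lemma}
\label{lem:fourier}
For a diagonally-dominant channel, $f$ has no real zero. Whenever $f$
has no real zero, the Fourier coefficients $g_k=g_{-k}$ of $|f|^{-2}$
satisfy $\sum_k|kg_k|<\infty$, and
\begin{equation}
\label{eq:period}
G_{nm}=\sum_{k\equiv m-n\ (\mathrm{mod}\ N)}g_k.
\end{equation}
\end{lemma}
\begin{proof}
The vectors $(e^{2\pi j\ell n/N})_n$, $0\le\ell<N$, are eigenvectors of
$G$ with eigenvalues $\mu_\ell=|f(2\pi\ell/N)|^{-2}$. The $\mu_\ell$
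have mean $G_{00}$. Each is at most the absolute row sum of $G$, which
is at most $2G_{00}$ by \eqref{eq:dd}.

Cover the finitely many zeros of $f$ on the circle by open arcs of total
length less than $\pi/2$, and let $K$ bound $|f|^{-2}$ outside them. For
large $N$, at most a quarter of the points $2\pi\ell/N$ lie in the arcs,
so $G_{00}\le K+G_{00}/2$. Thus every $\mu_\ell\le4K$, and
$|f|^2\ge1/(4K)$ everywhere by continuity.

If $f$ has no real zero, then $|f|^{-2}$ is smooth and even, which gives
the claims on $g_k$. The matrix on the right of \eqref{eq:period} has
the eigenvectors above, with eigenvalues
$\sum_kg_ke^{2\pi j\ell k/N}=\mu_\ell$. It therefore equals $G$.
\end{proof}

The theorem of \cite{GTM} follows. Put
\[
\Pl=\liminf_{N\to\infty}\frac{\EN_{\min}}{N},\qquad
\Pu=\frac{\delta^2}{2\pi}\int_0^{2\pi}\frac{\d\lambda}{|f(\lambda)|^2}.
\]

\begin{theorem}
\label{thm:main}
For a diagonally-dominant channel, $\overline{\EN}/N\to\Pu<\infty$ and
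\[
C_\delta(P)=
\begin{cases}
1&\text{if }P\ge\Pu,\\
\lim\limits_{N\to\infty}\max\{0,\Gamma_N(P)\}&\text{if }\Pl\le P\le\Pu,\\
0&\text{if }P<\Pl,
\end{cases}
\]
where $\Gamma_N$ is formed with $\EN(s)=\delta^2s^TGs$ and is evaluated
in Lemma \ref{lem:gibbs}. In the middle case, the sequences on the two
sides agree for all large $N$, so one converges exactly when the other
does. For large $N$ with $NP\ge\EN_{\min}$, zero-forcing with a Gibbs
distribution attains $C_N(P)$.
\end{theorem}
\begin{proof}
Lemmas \ref{lem:gibbs} and \ref{lem:clip} give the last two cases and
the optimal input. It remains to treat $\overline{\EN}$ and $P\ge\Pu$.

Let $B$ consist of $N$ independent uniform signs. Distinct signs are
uncorrelated, and $\Pu=\delta^2g_0$. Hence
\begin{equation}
\label{eq:mean}
\overline{\EN}=\delta^2\E[B^TGB]=N\delta^2G_{00}=N\Pu+o(1),
\end{equation}
because $N|G_{00}-g_0|\le\sum_{|k|\ge N}|kg_k|$ by \eqref{eq:period}.

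Let $P\ge\Pu$. If $g_k=0$ for all $k\ne0$, the error in \eqref{eq:mean}
is zero and Lemma \ref{lem:gibbs}(i) applies. Otherwise, fix $k\ge1$
with $g_k\ne0$, and give up one bit by resetting $B_k=-Q(g_k)B_0$. Now
$B_0,B_k$ is the only correlated pair. Since $G_{0k}\to g_k$, the input
$\delta M_h^{-1}B$ has mean energy $N\Pu-2\delta^2|g_k|+o(1)$. It is
admissible for large $N$, so $1-1/N\le C_N(P)\le1$.
\end{proof}

\section{Existence of the Limits}
\label{sec:limits}
The convergence of $\EN_{\min}/N$ and of $C_N(P)$ is assumed in
\cite{GTM}. The standard argument for the free energy of a spin system
\cite{Ruelle} removes the first assumption, and removes the second for
$P\ne\Pl$.

We use Fekete's lemma \cite{Fekete}: if $a_{N+N'}\le a_N+a_{N'}$ for all
$N,N'\ge1$, then $a_N/N\to\inf_Na_N/N$. Suppose instead that
$|a_{N+N'}-a_N-a_{N'}|\le b$. Applying the lemma to $b+a_N$ and $b-a_N$
shows that $a_N/N$ has a finite limit $a$, and that
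\begin{equation}
\label{eq:fekete}
|a_N/N-a|\le b/N.
\end{equation}

\begin{proposition}
\label{prop:limits}
For a diagonally-dominant channel, $\EN_{\min}/N\to\Pl$, and
$\varphi(\beta)=\lim_N\frac1N\log Z_N(\beta)$ exists for all
$\beta\ge0$. For every $P>\Pl$, the limit $C_\delta(P)$ exists and
equals
\[
\Gamma(P)\triangleq\inf_{\beta\ge0}\{\beta P+\varphi(\beta)\}.
\]
\end{proposition}
\begin{proof}
For large $N$, Lemmas \ref{lem:clip} and \ref{lem:fourier} give
\[
\EN(s)=\delta^2\sum_{k\in\mathbb{Z}}g_k
\sum_{n=0}^{N-1}s_ns_{(n+k)\bmod N}.
\]
Take this as the definition of $\EN$ for the remaining $N$, which
affects no limit. When two patterns $s,t$ are concatenated, a product in
the inner sum can change only if $n+k$ falls outside the block
containing $n$. For each $k$, this happens for at most $2|k|$ values of
$n$. Hence
\[
|\EN(st)-\EN(s)-\EN(t)|\le c\triangleq4\delta^2\sum_k|kg_k|.
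\]
So \eqref{eq:fekete} applies to $\EN_{\min}$ with $b=c$, and to
$\log Z_N(\beta)$ with $b=\beta c$. This gives the first two limits and,
by \eqref{eq:Gamma},
\[
\Gamma(P-c/N)\le\Gamma_N(P)\le\Gamma(P+c/N).
\]
The function $\Gamma$ is an infimum of affine functions, and so is
concave. On $(\Pl,\infty)$ it takes values in $[0,1]$, because
$\varphi(0)=1$ and $\varphi(\beta)\ge-\beta\Pl$. It is therefore
continuous there, and
$C_N(P)=\max\{0,\Gamma_N(P)\}\to\Gamma(P)$.
\end{proof}

\section{Example}
\label{sec:example}
Consider $h=(1,\epsilon)$ with $0<|\epsilon|<1$. Here
$g_k=(-\epsilon)^{|k|}/(1-\epsilon^2)$, so
$\Pu=\delta^2/(1-\epsilon^2)$. By \eqref{eq:period}, the channel is
diagonally-dominant exactly when $g_0\ge\sum_{k\ne0}|g_k|$. Sufficiency
follows from the triangle inequality, and necessity from letting
$N\to\infty$. The condition reads $|\epsilon|\le1/3$, which is narrower
than the range $|\epsilon|<1$ stated for this example in \cite{GTM}.

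For the minimum power, any input that meets the threshold satisfies
\[
N\delta^2\le\|M_hx\|^2\le(1+|\epsilon|)^2\|x\|^2.
\]
Both are equalities for a suitable constant input if $\epsilon>0$, and
for a suitable alternating input if $\epsilon<0$ and $N$ is even. Hence
$\Pl=\delta^2/(1+|\epsilon|)^2$. For $\epsilon>0$, this confirms the
value that \cite{GTM} inferred from simulations.

\section{Concluding Remarks}
\label{sec:conclusion}
For diagonally-dominant channels, the approximate capacity at a finite
block length follows from the identity \eqref{eq:sos} and the inequality
\eqref{eq:jensen}. The limit over block lengths exists for every
$P\ne\Pl$, and also at $\Pl$ when $\Pl=\Pu$. At the single power
$P=\Pl<\Pu$, the formula is exact for every large block length, but we
have not proved that the sequence converges. There, as in \cite{GTM},
convergence is presupposed by the definition \eqref{eq:cap}.

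\end{document}
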